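\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{A short proof that random trees detect the large entries of a sparse
covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forming the sample covariance matrix of $n$ observations in dimension $p$ entry
by entry takes $O(np^2)$ operations. Shwartz and Nadler showed that if each row
has at most $r$ large entries and a remainder of small norm, then a search in
random binary trees finds all large entries in $O(nrp\log^2p)$ operations. Their
proof establishes that every test made during the search is correct. Is this
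needed? We give a short, self-contained proof of their theorem, for the same
algorithm and number of trees, that uses no bound on the false alarm probability
of a test. Instead, we bound the runtime by one sum of test statistics. The
argument allows a larger remainder, and as a result needs fewer samples when
only the population matrix is sparse.

\medskip\noindent
\textit{Keywords:} sparse covariance matrix, tree search, group testing, second
moment.
\end{abstract}

\section{Introduction}

Let $S$ be the $p\times p$ sample covariance matrix of $n$ observations, and
call an entry large if its absolute value is at least a given threshold $\mu$.
Suppose that each row has at most $r$ large entries, and that the rest of the
row has Euclidean norm at most $R<\mu/2$. The main theorem of Shwartz and Nadler
\cite[Theorem 2]{SN} says that their algorithm \texttt{SparseCovTree} then finds
all large entries with probability tending to one. It uses $O(nrp\log^2p)$
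operations, both with high probability and in expectation.

The algorithm repeatedly halves the set of columns. It estimates the energy (sum
of squares) of a row on each half, and continues wherever the estimate is at
least $3\mu^2/4$. The analysis in \cite{SN} treats each step as a hypothesis
test. It bounds both types of error using two $\chi^2$ tail inequalities, and
shows level by level that the search never errs. A further calculation gives the
expected runtime.

In this paper we replace the analysis of false alarms by one observation:
\emph{their number is at most the sum of the estimates on sets with no large
entry, divided by $3\mu^2/4$}. The estimates are unbiased, and each column lies
in only $O(\log p)$ of the sets. Hence the mean of this sum is at most
$O(\log p)$ times the total energy of the small entries. The same count bounds
its standard deviation, and both runtime claims follow. The only other
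ingredient is a one-line Chernoff bound, which shows that no large entry is
missed.

Section \ref{sec:notation} fixes notation. Section \ref{sec:tree} describes the
algorithm and states the theorem, under the weaker hypothesis $R\le\mu\sqrt r$.
Section \ref{sec:samples} draws a consequence for sparse population matrices.
Complete proofs are in the appendix.

\subsection{Related works}

The algorithm and the theorem are due to \cite{SN}, and we know of no other
analysis of this algorithm. That paper also gives a second method, based on the
sparse Fourier transform. It has a slightly stronger hypothesis and a larger
time bound, and we do not discuss it here.

Other algorithms solve the same detection problem. Pagh \cite{Pagh} recovers the
large entries of a matrix product using hashing, the FFT and error-correcting
codes. Cormode and Dark \cite{CD} use related tools for correlations in data
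streams. Bringmann, Fischer and Nakos \cite{BFN} reduce the recovery of large
entries to exact sparse matrix multiplication. Applying a heavy-hitter sketch
such as \cite[Lemma 7]{BFN} to each row also takes $O(nrp\log^2p)$ operations,
but the work then lies in constructing, decoding and analyzing the sketch. Our
contribution is a simpler proof, and we claim no new complexity bound for the
problem itself.

Bounding the size of a tree search by the total energy is a classical idea, due
to Goldreich and Levin \cite{GL} and Kushilevitz and Mansour \cite{KM}. In its
usual form, one first makes all estimates accurate, and then counts the nodes
whose true energy is large. We apply the count directly to the estimates, which
removes the first step. Related searches in sparse recovery were analyzed by
Nakos and Song \cite{NS} through a branching process, and by Cheraghchi and Lyu
\cite{CL} through a potential function. Estimating energy by squared random
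linear forms goes back to \cite{AMS}. Our Chernoff calculation is the standard
one from proofs of the Johnson--Lindenstrauss lemma, see \cite{DG}.

\section{Notation and Problem Setup}\label{sec:notation}

Throughout, $n,p\ge2$, $[p]=\{1,\dots,p\}$, $L=\log_2p+1$, and $\log$ is the
natural logarithm. Given observations $\z_1,\dots,\z_n\in\mathbb{R}^p$ with mean
$\bar\z$, let $\x_j\in\mathbb{R}^n$ list the $j$-th coordinates of
$\z_1-\bar\z,\dots,\z_n-\bar\z$. With
$\langle\x,\x'\rangle=\x^T\x'/(n-1)$, the sample covariance matrix is
$S_{kj}=\langle\x_k,\x_j\rangle$.

For a $p\times p$ matrix $M$ and $\mu>0$, put
$J_\mu(M)=\{(k,j):|M_{kj}|\ge\mu\}$. Let $1\le r\le p$. As in \cite{SN}, $M$ is
\emph{$(r,\mu,R,2)$-sparse} if in each row at most $r$ positions belong to
$J_\mu(M)$, and the squares of the other entries sum to at most $R^2$.

\paragraph{Problem Setup.}
From the observations and $\mu$, we must output a set $I\supseteq J_\mu(S)$
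together with the entries of $S$ on $I$. An arithmetic operation, a comparison
and a Gaussian draw each have unit cost. Except in Section \ref{sec:samples},
the data are fixed and probabilities refer only to the algorithm.

\section{The Tree-based Algorithm}\label{sec:tree}

\subsection{Algorithm description}

Starting from the root $[p]$, split every set with more than one element into
two intervals whose sizes differ by at most one. Let $\mathcal D$ be the family
of non-root nodes of the resulting binary tree. Its depth is
$\lceil\log_2p\rceil$, so
\begin{equation}\label{eq:depth}
\text{each } j\in[p] \text{ belongs to at most } L \text{ sets of }\mathcal D.
\end{equation}
Draw independent $\eta_{lj}\sim N(0,1)$ for $l\in[m]$ and $j\in[p]$. At node
$\A$, the $l$-th random tree stores the vector
$T_l(\A)=\sum_{j\in\A}\eta_{lj}\x_j$. A \emph{query} is a pair
$v=(k,\A)\in[p]\times\mathcal D$. It \emph{covers} the positions $(k,j)$ with
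$j\in\A$. Its energy and estimated energy are
\[
\sigma_v^2=\sum_{j\in\A}S_{kj}^2,\qquad
\hat\sigma_v^2=\frac1m\sum_{l=1}^m\langle\x_k,T_l(\A)\rangle^2 .
\]
The query \emph{passes} if $\hat\sigma_v^2\ge3\mu^2/4$. These definitions apply
whether or not the algorithm evaluates $v$. When $p$ is a power of two, as
assumed in \cite{SN}, Algorithm \ref{alg} is Algorithm 4 of that paper.

\begin{algorithm}[ht]
\caption{\texttt{SparseCovTree}$(\x_1,\dots,\x_p,m,\mu)$, from \cite{SN}}
\label{alg}
\begin{algorithmic}[1]
\STATE Draw the $\eta_{lj}$ and compute all $T_l(\A)$, adding from the leaves up.
\FOR{$k=1,\dots,p$}
\STATE Visit the root. On visiting an internal node, visit each child $\A$ for
which $(k,\A)$ passes. On visiting a leaf $\{j\}$, put $(k,j)$ in $I$.
\ENDFOR
\RETURN $I$ and the values $\langle\x_k,\x_j\rangle$ for $(k,j)\in I$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

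Let $N$ be the number of passing queries. Building the trees costs $O(nmp)$.
There are at most $p+N$ visits, and each costs $O(nm)$, including the evaluation
of $S_{kj}$ at a leaf. Thus, for an absolute constant $c$,
\begin{equation}\label{eq:time}
\text{Runtime}\le c\,nm\,(p+N).
\end{equation}
For a fixed query $v$, the $m$ variables
$\langle\x_k,T_l(\A)\rangle=\sum_{j\in\A}\eta_{lj}S_{kj}$ are independent
$N(0,\sigma_v^2)$. Writing $\operatorname{sd}$ for standard deviation, we have
\begin{equation}\label{eq:law}
\hat\sigma_v^2\sim\sigma_v^2\,\chi_m^2/m,\qquad
\E\hat\sigma_v^2=\sigma_v^2,\qquad
\operatorname{sd}(\hat\sigma_v^2)=\sqrt{2/m}\;\sigma_v^2 .
\end{equation}
The analysis rests on Eqs.\ (\ref{eq:depth})--(\ref{eq:law}), and needs no
independence between queries. The next two lemmas hold for all data, sparse or
not.

\begin{lemma}\label{lem:miss}
$\Pr[J_\mu(S)\not\subseteq I]\le L\,|J_\mu(S)|\,e^{-m/64}$.
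\end{lemma}

\begin{lemma}\label{lem:count}
Fix any $J\subseteq[p]\times[p]$, and put
\[
\Delta=\sum_{(k,j)\notin J}S_{kj}^2,\qquad B=L\left(|J|+3\Delta/\mu^2\right).
\]
Then $\E N\le B$ and $\Pr[N>B]\le2/m$.
\end{lemma}

Taking $J=J_\mu(S)$ gives the main result.

\begin{theorem}\label{thm:main}
Let $S$ be $(r,\mu,R,2)$-sparse with $R\le\mu\sqrt r$. Run Algorithm \ref{alg}
with threshold $\mu$ and $m=\lceil64\log(2rpL^3)\rceil$ trees. There is an
absolute constant $C$ such that
\[
f:=\Pr\left[J_\mu(S)\subseteq I\ \text{ and }\
\mathrm{Runtime}\le Cnrp\log^2p\right]
\]
is at least $1-1/L$, and
\begin{enumerate}[(i)]
\item $f\ge2/3$ whenever $p\ge8$;
\item $f\to1$ as $p\to\infty$;
\item $\E[\mathrm{Runtime}]\le Cnrp\log^2p$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $r\ge1$, the condition $R<\mu/2$ implies $R\le\mu\sqrt r$. Hence Theorem
\ref{thm:main} contains all three parts of \cite[Theorem 2]{SN}.
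\end{remark}

\subsection{Comparison between the two proofs}

Table \ref{tab} lists what each proof uses. The conditioning on successive
levels in \cite{SN} could be replaced by a union bound. That shorter version
would still have to rule out false alarms, and so would still need an upper tail
inequality and a gap between $R$ and $\mu$. Our proof uses neither. Indeed, under
our hypothesis false alarms can be very likely: an entry of size $0.99\mu$ is
typically followed all the way to its leaf.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Proof in \cite{SN}} & \textbf{Present proof}\\\hline
\textit{Small entries} & $R<\mu/2$ & $R\le\mu\sqrt r$\\\hline
\textit{$\chi^2$ tail bounds} & two, quoted & one, proved in a line\\\hline
\textit{False alarms} & excluded level by level & bounded by one sum\\\hline
\textit{Expected runtime} & separate calculation & mean of the same sum\\\hline
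\end{tabular}
\caption{Ingredients of the two analyses of Algorithm \ref{alg}.}
\label{tab}
\end{table}

\section{Relation between sample size and runtime}\label{sec:samples}

This section is an application, and is not needed for Theorem \ref{thm:main}.
Let the observations be i.i.d.\ copies of a random vector $Z$ whose covariance
matrix $\Sigma$ is sparse. To ensure that $S$ inherits the gap between $R$ and
$\mu$, Section 5 of \cite{SN} assumes $p\log p/n\to0$. Lemma \ref{lem:count}
needs no gap, so the runtime can be bounded through the Frobenius norm of
$S-\Sigma$. Pagh \cite[Section 3.2]{Pagh} accounts for sampling noise in a
similar way when $\Sigma$ is diagonal. For $a=1,2$, write
$\|Y\|_{\psi_a}=\sup_{q\ge1}q^{-1/a}(\E|Y|^q)^{1/q}$.

\begin{corollary}\label{cor}
Fix $K,\mu>0$. Suppose that $\max_j\|Z_j\|_{\psi_2}\le K$ and that $\Sigma$ is
$(r,\mu,R,2)$-sparse with $R<\mu/2$. Run Algorithm \ref{alg} with threshold
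$3\mu/4$ and $m$ as in Theorem \ref{thm:main}. Let $n,p\to\infty$ with
$(\log p)/n\to0$. Then, with constants depending only on $K$ and $\mu$,
\begin{enumerate}[(i)]
\item $J_\mu(\Sigma)=J_{3\mu/4}(S)\subseteq I$ with probability tending to one;
\item $\E[\mathrm{Runtime}]=O((nr+p)\,p\log^2p)$;
\item if $p/(nr)\to0$, then $\mathrm{Runtime}=O(nrp\log^2p)$ with probability
tending to one.
\end{enumerate}
\end{corollary}

In particular, the expected runtime remains $O(nrp\log^2p)$ when $n$ is
proportional to $p$. In this regime \cite{SN} splits the matrix into blocks, at
an additional cost polynomial in $p$.

\section{Summary}

We derived the theorem of Shwartz and Nadler from a lower tail bound for the
queries that cover a large entry, and from the mean and variance of one sum over
all other queries. The runtime argument uses only the first two moments of the
estimates. It may therefore be useful for other tree searches guided by unbiased,
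nonnegative statistics.

\appendix
\section{Appendix - Proofs}

\subsection{Proof of Lemma \ref{lem:miss}}
\begin{proof}
For $g\sim N(0,1)$, the Gaussian integral gives $\E e^{-g^2/6}=(3/4)^{1/2}$. By
Markov's inequality and $\log\frac34\le-\frac14-\frac1{32}$,
\[
\Pr\left[\chi_m^2<\tfrac34m\right]\le e^{m/8}\,\E e^{-\chi_m^2/6}
=e^{m/8}(3/4)^{m/2}\le e^{-m/64}.
\]
A query that covers a position in $J_\mu(S)$ has $\sigma_v^2\ge\mu^2$. By
Eq.\ (\ref{eq:law}), it fails to pass with probability at most $e^{-m/64}$. By
Eq.\ (\ref{eq:depth}), there are at most $L|J_\mu(S)|$ such queries. If they all
pass, the search reaches every position in $J_\mu(S)$. A union bound finishes the
proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:count}}
\begin{proof}
Let $U$ be the set of queries that cover no position in $J$, and let
$W=\sum_{v\in U}\hat\sigma_v^2$. At most $L|J|$ queries lie outside $U$, and each
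passing query in $U$ contributes at least $3\mu^2/4$ to $W$. Therefore
\begin{equation}\label{eq:count}
N\le L|J|+\frac{4W}{3\mu^2}.
\end{equation}
By Eq.\ (\ref{eq:depth}), $\sum_{v\in U}\sigma_v^2\le L\Delta$. The standard
deviation of any sum is at most the sum of the standard deviations, by the
triangle inequality. So Eq.\ (\ref{eq:law}) gives
\[
\E W\le L\Delta,\qquad \operatorname{sd}(W)\le\sqrt{2/m}\;L\Delta .
\]
Chebyshev's inequality yields $\Pr[W>2L\Delta]\le2/m$ (if $\Delta=0$, then
$W=0$). Both claims now follow from Eq.\ (\ref{eq:count}), since $8/3<3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Take $J=J_\mu(S)$. Then $|J|\le rp$ and $\Delta\le pR^2\le rp\mu^2$, so
$B\le4rpL$. Also $m\ge64\log(2p)\ge4L$. By Lemmas \ref{lem:miss} and
\ref{lem:count}, $\E N\le4rpL$ and
\[
\Pr\left[J\not\subseteq I\ \text{ or }\ N>4rpL\right]
\le\frac{rpL}{2rpL^3}+\frac2m\le\frac1L .
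\]
Since $r\le p$, we have $m=O(\log p)$, and so
$c\,nm(p+4rpL)\le Cnrp\log^2p$ for an absolute constant $C$.
Eq.\ (\ref{eq:time}) now gives (iii) and $f\ge1-1/L$. The latter implies (ii),
and also (i) because $L\ge4$ when $p\ge8$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
We may assume $\E Z=0$, since centering preserves $S$ and $\Sigma$ and at most
doubles $K$. With $a_{kj}=\frac1n\sum_i(\z_i)_k(\z_i)_j-\Sigma_{kj}$,
\begin{equation}\label{eq:noise}
S_{kj}-\Sigma_{kj}=\frac{n}{n-1}\left(a_{kj}-\bar\z_k\bar\z_j\right)
+\frac{\Sigma_{kj}}{n-1}.
\end{equation}
Here $|\Sigma_{kj}|=O(1)$. Each $a_{kj}$ and each $\bar\z_k$ is an average of $n$
independent centered variables whose $\psi_1$ norms are at most some
$\kappa=\kappa(K)$; for the products this follows from Cauchy--Schwarz.
Bernstein's inequality \cite[Proposition 5.16]{V} states that such an average
exceeds $t>0$ in absolute value with probability at most
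$2\exp(-c_0n\min\{t^2/\kappa^2,t/\kappa\})$, where $c_0>0$ is absolute.

Since $(\log p)/n\to0$, a union bound and Eq.\ (\ref{eq:noise}) show that
$\max_{k,j}|S_{kj}-\Sigma_{kj}|\le\mu/4$ with probability tending to one. Every
$|\Sigma_{kj}|$ is either at least $\mu$ or less than $\mu/2$, so on this event
$J_{3\mu/4}(S)=J_\mu(\Sigma)$. Conditionally on such data, Lemma \ref{lem:miss}
bounds the probability of a miss by $1/(2L^2)$. This proves (i).

Independence and bounded fourth moments give $\E a_{kj}^2=O(1/n)$ and
$\E\bar\z_k^4=O(1/n^2)$. Hence Eq.\ (\ref{eq:noise}) yields
$\E\|S-\Sigma\|_F^2=O(p^2/n)$. Condition on the data, and apply Lemma
\ref{lem:count} with threshold $3\mu/4$ and $J=J_\mu(\Sigma)$. Then
$\Delta\le2pR^2+2\|S-\Sigma\|_F^2$, so
\[
B=O\left(L\,(rp+\|S-\Sigma\|_F^2)\right).
\]
Taking expectations in Eq.\ (\ref{eq:time}) proves (ii). By Markov's inequality,
$\Pr[\|S-\Sigma\|_F^2>rp]=O(p/(nr))$. Together with $\Pr[N>B]\le2/m$, this proves
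(iii).
\end{proof}

\end{document}
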